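\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\sech}{\,\mathrm{sech}\,}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf
Exact closures of the Fokker-Planck equation \\
for driven Langevin models: a classification}
\end{center}

\begin{center}
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
A {\it closure} of the Fokker-Planck equation (FPE) is a smooth family
of distributions with finitely many parameters which solves the FPE
exactly for every time-dependent input. We determine which
one-variable Langevin models with an additive input have a closure,
without restricting the form of the family or the number of its
parameters. For arbitrary smooth coefficients, non-degenerate Gaussian
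white noise and no explosion, a normalized closure exists in just two
cases: the Ornstein-Uhlenbeck process and the logarithm of Feller's
square-root process. When additive noise is present, only the first
case remains, even if explosion is allowed. Thus neither the
$q$-Gaussian nor any other family is a closure of the nonextensive
model with additive and multiplicative noise. There is also no closure
for quadratic integrate-and-fire neurons with Gaussian noise, or for
phase oscillators with non-degenerate Gaussian noise whose response to
the input has a zero. Among nonlinear polynomial models with an extra
additive L\'{e}vy noise, a normalized closure exists only for a
quadratic force with pure Cauchy noise or no noise. Finally, we
consider the linear model with additive and multiplicative noise,
started in its stationary state and driven by bounded inputs for a
fixed time. The number of parameters which is necessary and sufficient
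for accuracy $\varepsilon$ is of order
$\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$.
\end{abstract}

\newpage
\section{INTRODUCTION}

Time-dependent solutions of the Fokker-Planck equation (FPE) have been
sought for about a century, and few are known in closed form
\cite{Risken}. In the most useful ones, the distribution keeps a fixed
form $p(x;\theta)$ whatever input is applied, while finitely many
parameters $\theta$ obey ordinary differential equations. We call such
a family a {\it closure}. The standard example is the Gaussian family
for the Ornstein-Uhlenbeck (OU) process. Given a closure, the entropy,
the Fisher information and all other functionals of the distribution
become functions of $\theta$.

For nonextensive systems, the natural candidate is the $q$-Gaussian
\begin{equation}
p(x;\mu_q,\sigma_q)\propto
\left[1+\frac{(q-1)(x-\mu_q)^2}{(3-q)\sigma_q^2}\right]^{-1/(q-1)},
\label{eq:qG}
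\end{equation}
which the maximum-entropy method (MEM) yields from the Tsallis entropy
\cite{Tsallis88}. It gives exact dynamical solutions of nonlinear FPEs
\cite{Plastino95,Tsallis96}. It is also the stationary distribution of
the linear Langevin model with additive and multiplicative noise
\cite{Anten03}. In a study of the transient entropies of that model,
Hasegawa \cite{Hasegawa08} inserted Eq. (\ref{eq:qG}) into the FPE and
obtained incompatible equations for $\mu_q(t)$ and $\sigma_q(t)$. He
worked instead with approximate solutions of another form
\cite{Hasegawa08,Hasegawa08b}. This leaves open whether a better
family, perhaps with many more parameters, could be exact, and for
which forces and noises an exact family exists.

The same question has become central for ensembles of oscillators and
neurons. The Ott-Antonsen ansatz \cite{Ott08} and the Lorentzian
ansatz for quadratic integrate-and-fire (QIF) neurons
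\cite{Montbrio15} are closures; the latter is Eq. (\ref{eq:qG}) with
$q=2$. Both remain exact under Cauchy noise \cite{Tonjes20,Pietras23},
whereas Gaussian noise has been treated by perturbation theory
\cite{Tyulkina18,Goldobin21}.

Earlier results on exactness concern special families, such as
canonical and exponential ones \cite{Andersen64,Brigo16} or truncated
cumulant series \cite{Goldobin19}. Others concern special methods,
such as point symmetries \cite{Cicogna90} and finite-dimensional Lie
algebras \cite{Wolf88}. The work closest to ours in method is in
nonlinear filtering, where commutators of differential operators are
used to exclude finite-dimensional filters
\cite{Brockett81,Ocone81,Hazewinkel83}. We borrow this idea. It is not
enough, however, to show that the commutators span an
infinite-dimensional algebra, because such an algebra can act on a
finite-dimensional family. For example, each of the operators
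$\partial_x(\partial_x+x)^j$ sends every Gaussian of unit variance to
a multiple of its derivative.

In this paper we answer the question for one-variable models with an
additive input and non-degenerate Gaussian white noise (Theorem 1).
The key step is to show that, if a closure exists, the number of
independent commutators of order at most $m$ grows at most linearly in
$m$. This restriction is strong enough to fix the coefficients. For
nonlinear polynomial models with additive L\'{e}vy noise, we show that
the known Cauchy case is the only one (Theorem 2). For the linear model
of Ref. \cite{Hasegawa08}, we find the order of the number of
parameters in the best approximate scheme (Theorem 3).

The paper is arranged in the following way. Section 2 introduces the
model and the definition of a closure, and gives the classification
with its proof. Section 3 discusses the MEM, oscillators and neurons,
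non-Gaussian noise and approximate closures. Our findings are
collected in Sec. 4, and Theorem 3 is proved in the Appendix.

\section{Coupled Langevin model}

\subsection{Adopted model}

Following Ref. \cite{Hasegawa08}, we consider $N$ units obeying
\begin{equation}
\frac{dx_i}{dt}=F(x_i)+\beta\xi_i(t)+\alpha G(x_i)\eta_i(t)
+\frac{J}{N-1}\sum_{j(\neq i)}(x_j-x_i)+I(t)
\label{eq:model}
\end{equation}
in the Stratonovich sense. The functions $F$ and $G$ are smooth
($C^\infty$), $I(t)$ is the input, and $\xi_i$ and $\eta_i$ are
independent Gaussian white noises of unit strength. In the mean-field
approximation, the coupling becomes $\hat{J}[\mu(t)-x_i]$, where
$\hat{J}=JN/(N-1)$ and $\mu$ is the ordinary or the escort mean. Our
results do not depend on which mean is chosen.

\subsection{Fokker-Planck equation}

With $\partial=\partial/\partial x$, the distribution of one unit
satisfies
\begin{equation}
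\frac{\partial p}{\partial t}=L^*p-u(t)\,\partial p,
\qquad L=\frac{1}{2}D(x)\,\partial^2+f(x)\,\partial ,
\label{eq:FPE}
\end{equation}
where the star denotes the formal transpose and
\begin{equation}
D=\beta^2+\alpha^2G^2,\qquad
f=F-\hat{J}x+\frac{\alpha^2}{2}GG',\qquad
u=\hat{J}\mu+I .
\end{equation}
In Sec. 2, $f$ and $D$ may be any smooth real functions on $\R$ with
$D>0$. No growth condition or boundary condition is imposed.

\head{Definition.}
A {\it closure} is a smooth function $p(x;\theta)\geq0$, with $\theta$
in an open subset of $\R^n$ and $0<\int p\,dx<\infty$, such that
\begin{equation}
L^*p=a(\theta)\cdot\nabla_\theta p,\qquad
-\partial p=b(\theta)\cdot\nabla_\theta p
\label{eq:closure}
\end{equation}
for smooth real vector fields $a$ and $b$. It is {\it normalized} if
$\int p\,dx=1$ for all $\theta$.
\vspace{0.3cm}

Equation (\ref{eq:closure}) says that $p(x;\theta(t))$ solves the FPE
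whenever $d\theta/dt=a+u(t)b$. An explicit time dependence is included
by counting $t$ among the parameters. The strong maximum principle,
applied along an integral curve of $a$, shows that $p>0$.

A much weaker demand already produces a closure. Suppose that a smooth
ansatz with smooth equations $d\theta/dt=v(\theta,I)$, and with a
smooth mean $\mu(\theta)$ if $J\neq0$, is exact for {\it one} initial
condition and for all inputs which switch finitely often between two
values $I_1\neq I_2$. As in Krener's argument \cite{Krener74},
consider the maps from the durations of the steps to the final
$\theta$, and choose a map and a point of maximal rank. Near that
point the image is a submanifold. Both $v(\cdot,I_1)$ and
$v(\cdot,I_2)$ are tangent to it, since otherwise one more short step
would raise the rank. Linear combinations of the two FPEs then give
Eq. (\ref{eq:closure}) on this submanifold.

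\subsection{Classification of closures}

Two solvable cases are well known.

\noindent
(1) {\it OU process.} For $D=D_0$ and $f=f_0+f_1x$, the Gaussians of
mean $\mu$ and variance $\sigma^2$ form a closure, with
\begin{equation}
\frac{d\mu}{dt}=f_0+f_1\mu+u,\qquad
\frac{d\sigma^2}{dt}=2f_1\sigma^2+D_0 .
\end{equation}

\noindent
(2) {\it Feller process.} For $D=D_1e^{kx}$ and $f=f_0+f_1e^{kx}$ with
$k\neq0$, the variable $y=e^{-kx}$ is a square-root process
\cite{Feller51} whose relaxation rate is modulated by the input. The
variable $x$ does not explode precisely when
$\gamma=1-2f_1/(kD_1)\geq1$. The gamma distributions then form a
closure:
\begin{equation}
p(x;\theta)=\frac{|k|}{\Gamma(\gamma)}
\left(\frac{y}{\theta}\right)^{\gamma}e^{-y/\theta},\qquad
\frac{d\theta}{dt}=\frac{k^2D_1}{2}-k(f_0+u)\theta .
\end{equation}

Our main result is the converse.

\head{Theorem 1.}
{\it Let $f$ and $D$ be smooth on $\R$, with $D>0$.

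\noindent
(a) If a closure exists, then either case (1) holds or
$D=D_1e^{kx}+D_2e^{2kx}$ with real $k\neq0$. In particular, when
$\inf D>0$, as for $\beta\neq0$, a closure exists if and only if $D$
is constant and $f$ is affine.

\noindent
(b) Assume that the diffusion generated by $L$ does not reach
$\pm\infty$ in finite time. Then a normalized closure exists if and
only if case (1) or case (2) holds.}
\vspace{0.3cm}

For the rest of Sec. 2 we fix a closure with $n$ parameters.

\subsection{Tangent operators}

Call a differential operator $Y$ in $x$ {\it tangent} if
$Yp=v\cdot\nabla_\theta p$ for a smooth, possibly complex, vector
field $v(\theta)$. Operators in $x$ commute with operators in
$\theta$. Hence, if $Y_1$ and $Y_2$ are tangent with fields $v_1$ and
$v_2$, then
\begin{equation}
[Y_1,Y_2]\,p=[v_2,v_1]\cdot\nabla_\theta p ,
\label{eq:bracket}
\end{equation}
so that $[Y_1,Y_2]$ is tangent too.

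We write $\ad_XY=[X,Y]$. Let $\cG$ be the complex Lie algebra
generated by $\partial$ and $L$, and let $\cG_m$ be its subspace of
operators of order at most $m$. Every $X\in\cG$ annihilates constants,
and $X^*$ is tangent. We may choose the field $v_X$ of $X^*$ to be
linear in $X$, and real when $X$ is real. An {\it exponential
polynomial} is a finite linear combination of functions $x^re^{kx}$
with complex $k$.

\head{Lemma 1.}
{\it The functions $f$ and $D$ are exponential polynomials, and}
\begin{equation}
\dim\cG_m\leq n(m+1)\qquad\mbox{\it for all } m\geq1 .
\label{eq:growth}
\end{equation}

\noindent
{\it Proof.}
Fix $\theta$, write $p=p(\cdot\,;\theta)$, and let $\theta_s$
($|s|<s_0$) be the integral curve of $b$ through $\theta$. By Eq.
(\ref{eq:closure}), $p(x;\theta_s)=p(x-s)$. Therefore
\[
X^*[p(\cdot-s)]=v_X(\theta_s)\cdot\nabla_\theta p(\cdot\,;\theta_s).
\]
The requirement $v_X(\theta_s)=O(s^{m+1})$ consists of $n(m+1)$ linear
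conditions on $X$. When they hold, differentiation at $s=0$ gives
\begin{equation}
X^*p=X^*p'=\cdots=X^*p^{(m)}=0 .
\label{eq:kill}
\end{equation}

For a polynomial $R$, take
$X=R(\ad_\partial)L=\frac12A\partial^2+B\partial$, where
$A=R(\partial)D$ and $B=R(\partial)f$. Equation (\ref{eq:kill}) with
$m=1$ says that $\frac12(Aw)'-Bw$ is constant for $w=p$ and $w=p'$.
Two more linear conditions make both constants zero. As there are only
finitely many conditions, some $R\neq0$ satisfies them all. We then
have
\[
\tfrac12A\,w'+(\tfrac12A'-B)\,w=0\qquad(w=p,\ p').
\]
It follows that $A=B=0$ on the open set $O=\{x:\,pp''\neq p'^2\}$.
This set is not empty, because an exponential is not integrable. Thus
$f$ and $D$ solve a differential equation with constant coefficients
on $O$, and are analytic there.

The same argument at $\theta_s$ shows that $f$ and $D$ are analytic on
$O+s$ for $|s|<s_0$. Solutions of a parabolic equation with analytic
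coefficients are analytic in the space variable \cite{Friedman57}.
Hence, for each $x\in O$, the function $p$ is analytic on
$(x-s_0,x+s_0)$, and $O$ is dense in this interval. Repeating the step
shows that $O$ is dense in $\R$. Consequently
$R(\partial)D=R(\partial)f=0$ everywhere, and $p$ is analytic on $\R$.

No nonzero exponential polynomial is integrable on $\R$. The analytic
functions $p,p',\ldots,p^{(m)}$ are therefore linearly independent,
and their Wronskian is nonzero on a dense set. So an $X\in\cG_m$ which
satisfies Eq. (\ref{eq:kill}) is zero. This proves Eq.
(\ref{eq:growth}). \qed

\subsection{Diffusion coefficient}

Let $W_d$ be the space of coefficients of $\partial^d$ in elements of
$\cG_d$. Then $D\in W_2$, and Lemma 1 gives
\begin{equation}
\sum_{d=1}^m\dim W_d\leq n(m+1).
\label{eq:count}
\end{equation}
The leading term of a commutator yields the rule
\begin{equation}
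w\in W_d,\quad z\in W_h\quad\Longrightarrow\quad
d\,wz'-h\,w'z\in W_{d+h-1}.
\label{eq:rule}
\end{equation}
Since $1\in W_1$, each $W_d$ is closed under differentiation. Being
finite-dimensional, it is spanned by functions $x^re^{kx}$, and with
each of them it contains those with smaller $r$.

\head{Lemma 2.}
{\it (i) $x^2\notin W_2$. (ii) $xe^{kx}\notin W_2$ for $k\neq0$.
(iii) If $e^{kx},e^{lx}\in W_2$ and $k\neq l$, then $k=2l$ or $l=2k$.}
\vspace{0.2cm}

\noindent
{\it Proof.}
In each case we show that a failure would make the left side of Eq.
(\ref{eq:count}) grow quadratically.

(i) If $x^2\in W_2$, then $x\in W_2$. For $w=x^2$ and
$z=x^{h-1}\in W_h$, Eq. (\ref{eq:rule}) gives $-2x^h\in W_{h+1}$. By
induction, $\dim W_h\geq h$.

(ii) If $w=xe^{kx}\in W_2$, the choice $z=e^{kx}$ gives
$e^{2kx}\in W_3$. For $z=x^{h-3}e^{(h-1)kx}\in W_h$ with $h\geq3$, the
result has the leading term $(h-2)k\,x^{h-2}e^{hkx}$. By induction,
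$\dim W_h\geq h-2$.

(iii) We may assume $|l|\leq|k|$. Put $\tau=l/k\neq1$, and suppose
that $\tau\neq1/2$. Call a lattice point $(i,j)$ {\it occupied} if
$e^{(ik+jl)x}\in W_{i+j+1}$. Distinct occupied points contribute
separately to Eq. (\ref{eq:count}), so it is enough to find a wedge of
occupied points. Equation (\ref{eq:rule}) with $w=e^{kx}$ and
$w=e^{lx}$ shows that occupation spreads by the steps
\begin{align*}
(i,j)&\to(i+1,j) &&\mbox{if } i-1\neq j(1-2\tau),\\
(i,j)&\to(i,j+1) &&\mbox{if } (j-1)\tau+i(2-\tau)\neq0 .
\end{align*}
The point $(0,1)$ is occupied, and hence so is $(1,1)$.

If $\tau\notin[-1,0)$, then $(j-2)\tau+2\neq0$ for all $j\geq1$. All
points $(1,j)$ are thus occupied, and the first kind of step fills the
wedge $1\leq i\leq|1-2\tau|j$.

If $\tau\in[-1,0)$, the steps $(j,j)\to(j+1,j)\to(j+1,j+1)$ are
allowed for all $j\geq1$. The diagonal is thus occupied, and the first
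kind of step fills the wedge $j\leq i\leq(1+2|\tau|)j$. \qed
\vspace{0.3cm}

Lemma 2 leaves two possibilities.

\noindent
(A) The exponent $0$ occurs in $W_2$. Then no other exponent occurs,
and $W_2\subset\spn\{1,x\}$. Since $D>0$, it is constant. We put
$y=x$.

\noindent
(B) The exponent $0$ does not occur. Three distinct exponents cannot
satisfy (iii) in pairs, so $W_2$ is $\spn\{e^{2kx}\}$ or
$\spn\{e^{kx},e^{2kx}\}$ for some $k\neq0$. The number $k$ is real,
because $W_2$ is closed under complex conjugation. We put $y=e^{-kx}$.

\subsection{Drift}

In both cases, write the operators in the variable $y$. The
coefficients of $\partial_y^2$ in $\cG_2$ then lie in $\spn\{1,y\}$,
and the coefficient $1$ occurs. Let $w(y)\partial_y\in\cG$. Two
applications of Eq. (\ref{eq:rule}) show that $w'$ and $ww''-2w'^2$
lie in $\spn\{1,y\}$. The first fact makes $w$ a polynomial of degree
at most two, and the second excludes degree two. Therefore
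\begin{equation}
\cG_1\subset\spn\{\partial_y,\ y\partial_y\}.
\label{eq:first}
\end{equation}

\head{Proof of Theorem 1(a).}
In case (B), $D$ has the stated exponential form, and $\inf D=0$. In
case (A), $[\partial,L]=f'\partial$, so Eq. (\ref{eq:first}) shows
that $f$ is a polynomial of degree at most two. If the degree were
two, $\cG$ would contain $x\partial$. The operators
$\partial^2,\partial,x\partial,x^2\partial$ are eigenvectors of
$\ad_{x\partial}$ with the distinct eigenvalues $-2,-1,0,1$. A
polynomial in $\ad_{x\partial}$ would then extract $x^2\partial$ from
$L$, contrary to Eq. (\ref{eq:first}). Hence $f$ is affine. \qed

\head{Proof of Theorem 1(b).}
Sufficiency was shown in Sec. 2.3, and only case (B) remains to be
examined. Here $0<y<\infty$, $y\partial_y\in\cG$, and
\[
L=\tfrac12(d_0+d_1y)\,\partial_y^2+B(y)\,\partial_y,
\qquad d_0,d_1\geq0 .
\]
Put $\vartheta=\ad_{y\partial_y}$. The operator
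$(\vartheta+1)(\vartheta+2)L$ is of first order, with coefficient
$y\partial_y(y\partial_y+1)B$. By Eq. (\ref{eq:first}),
\[
B=b_{-1}y^{-1}+b_0+b_*\ln y+b_1y .
\]
The components of $L$ in the generalized eigenspaces of $\vartheta$
belong to $\cG$. Those for the eigenvalues $-2$ and $-1$ are
\begin{equation}
X_2=\tfrac12d_0\,\partial_y^2+b_{-1}y^{-1}\partial_y,\qquad
X_1=\tfrac12d_1y\,\partial_y^2+(b_0+b_*\ln y)\,\partial_y .
\end{equation}
If $\partial_y\in\cG$, then
$B''\partial_y=\ad_{\partial_y}^2L\in\cG$. Hence Eq. (\ref{eq:first})
gives
\begin{equation}
\partial_y\in\cG\quad\Longrightarrow\quad b_{-1}=b_*=0 .
\label{eq:imply}
\end{equation}
Since $(\vartheta+1)X_1=b_*\partial_y$, we always have $b_*=0$.

If $d_0=0$, Eq. (\ref{eq:first}) applied to $X_2$ gives $b_{-1}=0$.
This is case (2).

Let $d_0>0$, and put $\delta=2b_{-1}/d_0$. The scale density of $L$
behaves as $y^{-\delta}$ near $y=0$, and Feller's test shows that this
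end is reached in finite time if $\delta<1$. Thus $\delta\geq1$, and
$\partial_y\notin\cG$ by Eq. (\ref{eq:imply}). If $d_1=0$, then
$X_1=b_0\partial_y$ forces $b_0=0$. This is case (2) with $2k$ in
place of $k$.

It remains to exclude $d_0,d_1>0$. Let $p$ now denote the density in
$y$. Up to a time scale, $X_2$ generates the Bessel process of
dimension $\delta+1\geq2$. This process never leaves $(0,\infty)$, and
its transition density is \cite{Revuz}
\[
K_t(y',y)=\frac{y}{t}\left(\frac{y}{y'}\right)^{(\delta-1)/2}
e^{-(y^2+y'^2)/2t}\,I_{(\delta-1)/2}\!\left(\frac{yy'}{t}\right),
\]
where $I_\nu$ is the modified Bessel function. The function
$y^{-\delta}K_t$ is even and entire in $y$, and it is bounded on
compact sets of complex $y$ uniformly in $y'$.

Along an integral curve of $v_{X_2}$, the closure is a positive
solution of the Bessel FPE. By the maximum principle on compact
subintervals, it dominates the solution obtained from any earlier time
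with the kernel $K_t$. Both have mass one, so they coincide. Since the
curve can be followed backwards for a short time, we get
\[
p(y;\theta)=y^{\delta}\varphi(y;\theta),
\]
where $\varphi$ is even and entire in $y$ and locally bounded in
$(y,\theta)$.

Now follow an integral curve $\theta_t$ of $v_{X_1}$, and put
$\bar{p}=\int_0^tp(\cdot\,;\theta_s)\,ds=\sum_jc_jy^{\delta+2j}$. Then
\[
p(\cdot\,;\theta_t)-p(\cdot\,;\theta_0)=X_1^*\bar{p}
=\sum_jc_j(\delta+2j)
\left[\tfrac12d_1(\delta+2j+1)-b_0\right]y^{\delta+2j-1}.
\]
After division by $y^\delta$, the left side is even and the right side
is odd, so both vanish. At most one $c_j$ can therefore be nonzero.
But a single power of $y$ cannot have the finite, positive mass
$\int\bar{p}\,dy=t$. This contradiction completes the proof. \qed

\section{Discussion}

\subsection{Maximum-entropy method}

The calculations of Ref. \cite{Hasegawa08} use $F=-\lambda x$ and
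$G=x$. Let $\alpha,\beta\neq0$. Then $D=\beta^2+\alpha^2x^2$, and by
Theorem 1(a) there is no closure for the response to $I(t)$. The
failure of the MEM ansatz (\ref{eq:qG}) therefore cannot be cured by
adding finitely many constraints or by changing the entropy.

The response to $\lambda(t)$ was also studied there. Consider more
generally an input which enters the drift as $u(t)g(x)$. Take an
interval on which $g\neq0$ and $\int dx/g$ diverges at both ends. The
change of variable
\begin{equation}
\tilde{x}=\int\frac{dx}{g(x)},\qquad \tilde{D}=\frac{D}{g^2},\qquad
\tilde{p}=|g|\,p
\label{eq:change}
\end{equation}
turns the FPE on this interval into Eq. (\ref{eq:FPE}) on $\R$. A
closure restricts to a closure. It need not be normalized, but Theorem
1(a) does not require this. For $g=x$ on $(0,\infty)$, we get
$\tilde{D}=\alpha^2+\beta^2e^{-2\tilde{x}}$, which is bounded below by
$\alpha^2$ and is not constant. So the response to $\lambda(t)$ has no
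closure either.

For the response to $I(t)$, the conclusion also holds without the
mean-field approximation. Take the Fourier transform of the $N$-unit
FPE, with variables $\omega_i$, and define a closure as in Sec. 3.3
below. The input acts by multiplication with $i\Omega$, where
$\Omega=\sum_i\omega_i$, and this commutes with the coupling. The
commutator of the FPE operator with $\Omega$ is a nonzero multiple of
$X=\sum_i\omega_i^2\,\partial/\partial\omega_i$ plus a multiple of
$\Omega$. Hence all the multipliers
$\ad_X^j\Omega=j!\sum_i\omega_i^{j+1}$ are tangent. Their products
with a characteristic function are linearly independent, so they
cannot lie in the span of its $n$ parameter derivatives.

\subsection{Neurons and phase oscillators}

A QIF neuron with Gaussian noise has $f=x^2$ and constant $D>0$.
Theorem 1(a) allows a probability flux through infinity, as the reset
of the neuron requires. It follows that this model has no closure. The
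Lorentzian ansatz thus has no exact extension to Gaussian noise with
finitely many parameters.

For a phase variable, we define a closure by Eq. (\ref{eq:closure}) on
the circle, with $\partial(gp)$ in place of $\partial p$.

\head{Corollary.}
{\it Let $f$, $g$ and $D>0$ be smooth on the circle. If $g$ has a zero
and is not identically zero, then the FPE with drift $f+u(t)g$ has no
closure.}
\vspace{0.2cm}

\noindent
{\it Proof.}
Apply Eq. (\ref{eq:change}) to a maximal arc on which $g\neq0$. The
integral $\int d\tilde{x}/\sqrt{\tilde{D}}=\int dx/\sqrt{D}$ over the
arc is finite. It is infinite for both kinds of diffusion coefficient
allowed by Theorem 1(a). \qed
\vspace{0.3cm}

The choice $g=\sin x$ covers Kuramoto oscillators under an arbitrarily
modulated forcing field, at every nonzero strength of Gaussian noise.

\subsection{Effects of non-Gaussian noise}

We now add to the Langevin equation the increments of a L\'{e}vy
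process $Z_t$ with $E[e^{i\omega Z_t}]=e^{t\psi(\omega)}$. Any Gaussian
part is included in $D$, so that $\psi$ is continuous, $\psi(0)=0$ and
$\psi=o(\omega^2)$ at infinity. Let $f=\sum f_rx^r$ and
$D=\sum D_rx^r\geq0$ be polynomials. In this subsection
$\partial=\partial/\partial\omega$. The FPE for
$\hat{p}=\int e^{i\omega x}p\,dx$ is
\begin{equation}
\frac{\partial\hat{p}}{\partial t}=\hat{L}\hat{p}+u\,i\omega\hat{p},
\qquad
\hat{L}=\psi(\omega)+i\omega f(-i\partial)
-\frac{\omega^2}{2}D(-i\partial).
\label{eq:levy}
\end{equation}
A normalized closure now means a $C^\infty$ map
$\theta\mapsto p\in L^1$, with values in the probability densities,
for which $\hat{L}$ and $i\omega$ are tangent with smooth real fields
$a$ and $b$. The equations are read in the sense of distributions. If
$f$ is affine and $D$ is constant, the input merely translates the
solution, so we leave this case aside.

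\head{Theorem 2.}
{\it Let $f$ and $D\geq0$ be real polynomials, with $\deg f\geq2$ or
$D$ not constant. Equation (\ref{eq:levy}) has a normalized closure if
and only if}
\begin{equation}
\deg f=2,\qquad D=0,\qquad
\psi(\omega)=i\psi_1\omega-\psi_2|\omega|
\quad(\psi_1\in\R,\ \psi_2\geq0).
\label{eq:cauchy}
\end{equation}

\noindent
{\it Proof.}
Sufficiency is known \cite{Montbrio15,Pietras23}. The density
$p=\pi^{-1}\mathrm{Im}\,(x-z)^{-1}$ with $\mathrm{Im}\,z>0$ is a
solution when $dz/dt=f(z)+u+\psi_1+i\psi_2$.

For necessity, fix a closure and put $m=\max(\deg f,\deg D)$. Since
$D\geq0$, we have $m\geq2$. The function $\hat{p}$ and its
$\theta$-derivatives are continuous, and $\hat{p}(0;\theta)=1$.

\head{Step 1: dilations.}
Commutation with $i\omega$ removes $\psi$ and replaces $f$ and $D$ by
their derivatives. After $m-1$ commutations, Eq. (\ref{eq:bracket})
shows that
\[
X=m\left(f_m\omega+\tfrac{i}{2}D_m\omega^2\right)\partial
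+if_{m-1}\omega-\tfrac12D_{m-1}\omega^2
\]
is tangent. If $D_m\neq0$, the tangent multipliers $\ad_X^j\omega$ are
polynomials of all degrees $j+1$. This is impossible, because
$\hat{p}\neq0$ near $\omega=0$ and there are only $n$ parameter
derivatives. Hence $D_m=0$ and $f_m\neq0$, and
\[
\omega\partial+c\,\omega^2,\qquad c=-D_{m-1}/(2mf_m),
\]
is tangent with a real field.

We pass to $\phi=e^{c\omega^2/2}\hat{p}$, on which this operator acts
as $\omega\partial$. Along the integral curves of its field,
\begin{equation}
\phi(\omega;\theta_s)=\phi(e^s\omega;\theta).
\label{eq:dilate}
\end{equation}
Thus $\phi$ is smooth for $\omega>0$. Let $(0,\omega_0)$ be the
largest interval at each point of which $\phi(\omega;\theta)\neq0$ for
some $\theta$. Tangency of $\hat{L}$ shows that $\psi$ is smooth
there. In Steps 2 and 3, operators are considered on this interval. We
write
\[
\tilde{L}=e^{c\omega^2/2}\hat{L}e^{-c\omega^2/2}
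=\sum_{r=0}^mA_r(\omega)\,\partial^r .
\]
Every $A_r$ tends to zero as $\omega\to0$, and $A_m$ is a nonzero
multiple of $\omega$.

\head{Step 2: multipliers.}
Let $H$ be the space of smooth functions $h(\omega)$ which are tangent
as multipliers. Normalization gives $h(0+)=0$. The operator
$Y=\ad_\omega^{m-2}\tilde{L}$ is of second order, with leading
coefficient a nonzero multiple of $\omega$. As in Ocone's argument
\cite{Ocone81}, the double commutator $[[Y,h_1],h_2]$ shows that
\begin{equation}
h_1,h_2\in H\quad\Longrightarrow\quad\omega h_1'h_2'\in H .
\label{eq:product}
\end{equation}

Restrict $H$ to $(0,R]$ with $R<\omega_0$. It is then
finite-dimensional, because finitely many sets
$\{\phi(\cdot\,;\theta)\neq0\}$ cover $[0,R]$. Taking $h_2=\omega$
shows that $h\mapsto\omega h'$ maps this space into itself. The map is
injective since $h(0+)=0$, and hence it is onto. So the spaces
$\{h'\}$ and $\{h/\omega\}$ coincide, and by Eq. (\ref{eq:product})
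they form an algebra. Each element of a finite-dimensional algebra of
functions takes finitely many values, and so it is constant if it is
continuous on an interval. Therefore $H=\mathbb{C}\,\omega$.

By $r$ commutations with $\omega$, it follows that the coefficient of
$\partial^r$ in any tangent operator of order at most $r$ is a
multiple of $\omega$.

\head{Step 3: the noise.}
Suppose that $A_s$ is a multiple of $\omega$ for all $s>r$. Since
$\ad_{\omega\partial}(\omega\partial^s)=(1-s)\,\omega\partial^s$, the
tangent operator
$\prod_{s=r+1}^m(\ad_{\omega\partial}+s-1)\tilde{L}$ has order at most
$r$. By Step 2, its coefficient
\[
(\omega\partial)(\omega\partial+1)\cdots(\omega\partial+m-r-1)A_r
\]
is a multiple of $\omega$. Hence $A_r$ is a combination of
$\omega,1,\omega^{-1},\ldots,\omega^{r+1-m}$, and $A_r(0+)=0$ leaves
only the first term. By induction,
\begin{equation}
\hat{L}=\omega P(\partial+c\,\omega)\qquad\mbox{on }(0,\omega_0)
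\label{eq:form}
\end{equation}
for a polynomial $P$ of degree $m$.

If $c\neq0$, then $\deg D=m-1$ is even, so $m\geq3$. The coefficient
of $\partial$ has degree $m$ in Eq. (\ref{eq:form}), but degree at
most two in Eq. (\ref{eq:levy}). Thus $c=0$. Comparison of the two
equations now shows that $D$ is constant and that
$\psi-D\omega^2/2$ is linear on $(0,\omega_0)$.

Suppose that $\omega_0<\infty$. Then $\hat{p}(\omega_0;\theta)=0$ for
all $\theta$. By Eq. (\ref{eq:dilate}), $\hat{p}$ vanishes for
$\omega$ near $\omega_0$ along a short integral curve of $a$, say for
$|t|\leq t_0$. On $(0,\omega_0)$ it solves
$\partial\hat{p}/\partial t=\omega P(\partial)\hat{p}$, whose only
characteristics are the lines $t=\mathrm{const}$. By Holmgren's
theorem \cite{Hormander}, the vanishing of a solution of a linear
equation with analytic coefficients extends across non-characteristic
curves. Sweeping with the parabolas
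$\omega=\omega_1-s(1-t^2/t_0^2)$, with $\omega_1$ just below
$\omega_0$, we get $\hat{p}=0$ on $(0,\omega_0)$ at $t=0$. This
contradicts $\hat{p}(0)=1$. Hence $\omega_0=\infty$, and
$\psi=o(\omega^2)$ gives the forms of $D$ and $\psi$ in Eq.
(\ref{eq:cauchy}).

\head{Step 4: the force.}
Now $[\omega\partial,\psi]\hat{p}=\psi\hat{p}$ on the whole line;
there is no term at the origin, because $\omega\psi\hat{p}$ is
continuously differentiable. The tangent operator
$(1-\ad_{\omega\partial})\hat{L}$ is therefore the Fourier transform
of $p\mapsto-(Vp)'$ with $V=xf'$. The polynomials $V$ for which this
map is tangent form a vector space, closed under differentiation and
under $(V_1,V_2)\mapsto V_1V_2'-V_1'V_2$. If $m\geq3$, the space
contains $x^2$ and $x^3$, and hence all polynomials. At a fixed
$\theta$, $n$ linear conditions on $V$ make $Vp$ constant, and one
more makes it zero. So $Vp=0$ for some $V\neq0$, which is absurd.
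Thus $m=2$. \qed

\subsection{Approximate closures}

We return to $F=-\lambda x$ and $G=x$, with $\lambda,\alpha,\beta>0$
and $J=0$. Since no scheme is exact, we ask how many parameters a
given accuracy costs. Fix $T,U>0$. The initial distribution is the
stationary $q$-Gaussian for $I=0$, and the inputs are the measurable
functions with $|I(t)|\leq U$ on $[0,T]$.

An {\it $n$-parameter scheme} assigns to each input a vector
$\theta\in\R^n$, continuously in the supremum norm, and assigns to
each $\theta$ an integrable function $\tilde{p}(x;\theta)$ in any way.
This includes every ansatz whose parameters obey locally Lipschitz
differential equations on $[0,T]$. Let $n(\varepsilon)$ be the least
$n$ for which some scheme satisfies
$\int|p(x,T)-\tilde{p}(x;\theta)|\,dx\leq\varepsilon$ for all inputs.

\head{Theorem 3.}
{\it There are constants $c,C>0$, depending only on
$\lambda,\alpha,\beta,T$ and $U$, such that for all small
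$\varepsilon$}
\begin{equation}
c\,\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon
\leq n(\varepsilon)\leq
C\,\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon .
\end{equation}
{\it The upper bound is attained by equations
$d\theta/dt=[\mathsf{A}+I(t)\mathsf{B}]\theta$ with constant matrices
$\mathsf{A}$ and $\mathsf{B}$.}
\vspace{0.3cm}

The proof is in the Appendix. The best error decreases almost
exponentially with the number of parameters. This is consistent with
the good numerical results obtained with only two parameters in Ref.
\cite{Hasegawa08}.

\section{Conclusion}

We have examined when the response of a one-variable Langevin model to
an arbitrary additive input can be described by a smooth family with
finitely many parameters. The results are these:

\noindent
(i) For smooth, non-explosive models with non-degenerate Gaussian
noise, normalized closures exist only for the OU process and the
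logarithm of the Feller process. With additive noise, only the OU
process has a closure.

\noindent
(ii) There is no closure for the linear model with both additive and
multiplicative noise, for QIF neurons with Gaussian noise, or for the
noisy phase oscillators of Sec. 3.2.

\noindent
(iii) Among nonlinear polynomial models with additive L\'{e}vy noise,
only a quadratic force with pure Cauchy noise, or with no noise, has a
normalized closure. The $q$-Gaussian with $q=2$ is such a closure.

\noindent
(iv) For the linear model in the setting of Sec. 3.4, accuracy
$\varepsilon$ costs of order
$\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ parameters.

These statements concern the whole distribution. Particular averages,
such as the ordinary mean in the linear model, may still obey closed
equations. We have not classified models with several variables, where
further cases appear. For example, for
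$dx_1/dt=u_1+\xi_1$ and $dx_2/dt=u_2+\xi_2-x_1\xi_1$, the
distributions which are Gaussian in $(x_1,\,x_2+x_1^2/2)$ form a
closure. A complete list in several variables remains open.

\vspace{1cm}
\appendix
\noindent
{\large\bf Appendix: Proof of Theorem 3}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\vspace{0.3cm}

We rescale $x$ and $t$ so that $\alpha=\beta=1$, and put
$\ell=\ln(1/\varepsilon)$. The constants $c$ and $C$ may change from
line to line. With $x=\sinh y$, the density $\rho$ of $y$ obeys
\begin{equation}
\frac{\partial\rho}{\partial t}=\frac12\rho''-(B\rho)',\qquad
B=I(t)\sech y-\lambda\tanh y ,
\end{equation}
and starts from $\rho_0\propto(\cosh y)^{-2\lambda}$. The ratio
$h=\rho/\rho_0$ satisfies
$\partial h/\partial t=\mathcal{L}h+I(t)\mathcal{M}h$, where
\begin{equation}
\mathcal{L}=\frac12\partial_y^2-\lambda\tanh y\,\partial_y,\qquad
\mathcal{M}=\sech y\,[(2\lambda+1)\tanh y-\partial_y].
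\end{equation}

\head{Analyticity}

The coefficients are bounded and holomorphic in
$\Sigma=\{y:\,|\mathrm{Im}\,y|<(1+|\mathrm{Re}\,y|)/2\}$. Let
$\|\cdot\|$ be the supremum norm on holomorphic functions in $\Sigma$.
Each $y\in\Sigma$ lies on a contour
$\mathrm{Im}\,y'=\tau(1+|\mathrm{Re}\,y'|)$ with $|\tau|<1/2$, along
which
$\mathrm{Re}\,[(y-y')^2]\geq\frac34[\mathrm{Re}\,(y-y')]^2$. Moving
the Gaussian convolution to this contour gives
\[
\|e^{t\partial_y^2/2}w\|\leq C\|w\|,\qquad
\|\partial_ye^{t\partial_y^2/2}w\|\leq Ct^{-1/2}\|w\| .
\]
Since $t^{-1/2}$ is integrable, the Duhamel iteration for the
lower-order terms converges on $[0,T]$ in the norm $\|h\|+\|h'\|$.
Uniformly in the inputs, it gives $\|h\|+\|h'\|\leq C$ and
\begin{equation}
h(T)=1+\int_0^TI(T-s)\,e^{s\mathcal{L}}\mathcal{M}1\,ds
+O(\sup|I|^2).
\label{eq:response}
\end{equation}
In particular, $|\rho|\leq Ce^{-2\lambda|\mathrm{Re}\,y|}$ in
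$\Sigma$. By Cauchy's estimates, the same bound holds for $\rho'$ and
$\partial\rho/\partial t$ in the narrower domain $\Sigma'$ defined
with $1/4$ in place of $1/2$.

\head{Upper bound}

We use a Galerkin method on a geometric mesh \cite{Schwab}. Take the
mesh points $0,\pm1,\pm2,\pm4,\ldots,\pm2^K$, where $2^K$ is a large
constant times $\ell$. Let $\mathcal{V}$ consist of the continuous
functions which vanish for $|y|\geq2^K$ and are polynomials of degree
at most $d$ on each mesh interval. With $d$ a large constant times
$\ell$, we have $\dim\mathcal{V}\leq C\ell\ln\ell$.

Each mesh interval is surrounded in $\Sigma'$ by an ellipse of fixed
eccentricity with foci at its ends. Interpolation at the Chebyshev
points, including the ends, therefore approximates a bounded
holomorphic function and its derivative within $Ce^{-cd}$
\cite{Trefethen}. Let $\Pi$ be this interpolation, corrected by linear
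functions on the two outer intervals so that it vanishes at $\pm2^K$.
The remainder $\zeta=\rho-\Pi\rho$ then satisfies
\[
\|\zeta\|_{L^1}+\|\zeta\|_{H^1}
+\|\partial\zeta/\partial t\|_{L^2}\leq\varepsilon^2 .
\]

Define $\tilde{\rho}(t)\in\mathcal{V}$ by $\tilde{\rho}(0)=\Pi\rho_0$
and
\[
\frac{d}{dt}\int\tilde{\rho}\,w\,dy
=\int\left(B\tilde{\rho}-\tfrac12\tilde{\rho}'\right)w'\,dy
\qquad(w\in\mathcal{V}).
\]
This system has the form stated in the theorem. The exact density
satisfies the same identity. We subtract the two and test with
$\Delta=\tilde{\rho}-\Pi\rho$. Since $B$ is bounded, Young's
inequality gives
\[
\frac{d}{dt}\|\Delta\|_{L^2}^2
\leq C\left(\|\Delta\|_{L^2}^2+\varepsilon^4\right).
\]
Hence $\|\Delta\|_{L^2}\leq C\varepsilon^2$ on $[0,T]$, and
$\|\rho-\tilde{\rho}\|_{L^1}\leq C\sqrt{\ell}\,\varepsilon^2
\leq\varepsilon$.

\head{Lower bound}

We construct a sphere of inputs whose antipodal points give separated
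distributions, and then use the Borsuk-Ulam theorem as in Ref.
\cite{DeVore89}. The double logarithm has the same origin as in the
numerical rank of Cauchy matrices \cite{Beckermann17}.

For $\nu\geq1$, put $E=(\nu^2+\lambda^2)/2$ and
$z=(1-\lambda+i\nu)/2$. The odd solution of
$\mathcal{L}\chi=-E\chi$ with $\chi'(0)=1$ is
\[
\chi_E=x\;{}_2F_1\!\left(z,\bar{z};\tfrac32;-x^2\right).
\]
The function $w=\rho_0^{1/2}\chi_E$ solves
$w''+[\nu^2+\lambda(\lambda+1)\sech^2y]\,w=0$. The potential is
integrable, so Gronwall's inequality gives
$|\chi_E|+|\chi_E'|\leq C\rho_0^{-1/2}$ uniformly in $\nu$.

We use the formula \cite{Gradshteyn}
\[
\int_0^\infty\frac{s^{\gamma-1}}{(1+s)^{\gamma+\lambda}}\,
{}_2F_1(z,\bar{z};\gamma;-s)\,ds
=\frac{\Gamma(\gamma)\,|\Gamma(z+\lambda)|^2}
{\Gamma(\gamma+\lambda)\,\Gamma(z+\bar{z}+\lambda)},
\]
valid for $\gamma>0$ and $\mathrm{Re}\,z+\lambda>0$. With $s=x^2$ and
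$\gamma=3/2$, it and Stirling's formula yield
\begin{equation}
\Lambda(E)\equiv\int\chi_E\,(\mathcal{M}1)\,\rho_0\,dy
=C_\lambda\left|\Gamma\!\left(\frac{1+\lambda+i\nu}{2}\right)\right|^2
\geq c\,e^{-\pi\nu/2}.
\label{eq:overlap}
\end{equation}

Let $\rho_\pm$ be the distributions at time $T$ for the inputs
$I(T-s)=\pm v(s)$. The operator $\mathcal{L}$ is symmetric with the
weight $\rho_0$, and the boundary terms vanish by the bound on
$\chi_E$. Equation (\ref{eq:response}) thus gives
\begin{equation}
\int\chi_E(\rho_+-\rho_-)\,dy
=2\Lambda(E)\int_0^Tv(s)e^{-Es}ds+O(\sup|v|^2).
\label{eq:test}
\end{equation}
On the other hand, $|\rho_+-\rho_-|\leq C\rho_0$, and H\"{o}lder's
inequality gives
\begin{equation}
\left|\int\chi_E(\rho_+-\rho_-)\,dy\right|
\leq C\|\rho_+-\rho_-\|_{L^1}^{1/3}
\left(\int\rho_0^{1/4}dy\right)^{2/3}.
\label{eq:holder}
\end{equation}

For a large integer $M$, put $n_M=\lfloor\frac12M\ln M\rfloor$ and
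$E_j=M^{3/2}e^{j/M}$ for $0\leq j\leq n_M$. Then $E_j\leq M^2$, so
$\Lambda(E_j)\geq e^{-3M}$ by Eq. (\ref{eq:overlap}). For a unit
vector $(c_j)\in\R^{n_M+1}$, let
\[
v(s)=e^{-14M}\sum_jc_j\sqrt{2E_j}\,e^{-E_js}.
\]
Then $\sup|v|\leq M^2e^{-14M}\leq U$, and
\[
\sqrt{2E_i}\int_0^Tv(s)e^{-E_is}ds
=e^{-14M}\sum_j\left[\sech\frac{i-j}{2M}
+O\!\left(e^{-2TM^{3/2}}\right)\right]c_j .
\]
By Poisson summation, the Toeplitz matrix $\sech[(i-j)/2M]$ has the
symbol
\[
\sum_{r\in\mathbb{Z}}2\pi M\sech[\pi M(\varphi+2\pi r)]
\geq e^{-\pi^2M}\qquad(|\varphi|\leq\pi),
\]
and this bounds its eigenvalues from below. Since $\pi^2<10$, for
large $M$ there is an index $i$ with
$|\int_0^Tv\,e^{-E_is}ds|\geq e^{-24M}$. For $E=E_i$, the first term
on the right of Eq. (\ref{eq:test}) is at least $2e^{-27M}$ in
absolute value, and the second is $O(M^4e^{-28M})$. Equation
(\ref{eq:holder}) therefore gives
\begin{equation}
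\|\rho_+-\rho_-\|_{L^1}\geq c\,e^{-81M}
\end{equation}
for every unit vector $(c_j)$.

A scheme with $n\leq n_M$ maps this sphere continuously into
$\R^{n_M}$. By the Borsuk-Ulam theorem, it assigns the same $\theta$
to some pair $\pm v$. Its error is then at least $c\,e^{-81M}/2$,
which exceeds $\varepsilon$ for $M=\lfloor\ell/82\rfloor$ and small
$\varepsilon$. Hence $n(\varepsilon)>n_M\geq c\,\ell\ln\ell$. \qed

\end{document}
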